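# Additive joint spikes generically identify the tuning shapes of dependent neurons with unknown waveforms

Claude

*Autonomous unpublished manuscript*

**When waveform clusters overlap, tuning curves computed from sorted spikes are biased. The known remedy fits waveforms and tuning together, and its guarantee presupposes correct models for both. Here, we ask whether a recording determines the tuning curves when no such models are available. We assume that waveforms and noise add linearly and that, given the firing pattern, they are independent draws from unknown distributions that do not change with the stimulus. Neurons may depend on one another and on the past. For clusters of any shape, noise of any distribution, almost all cluster positions, and almost all joint firing probabilities, we prove that $I+2$ experimental conditions determine the tuning curves of $I$ single-cluster neurons up to baseline and gain. A heavy-tailed example shows that $I+1$ conditions do not. If waveforms are known to be sub-Gaussian, then rates, joint-spike probabilities, and waveform distributions are determined exactly. This extends to neurons with several clusters each, given two more conditions than clusters. For independent single-cluster neurons with sub-Gaussian waveforms, the requirement on firing probabilities reduces to each tuning curve taking infinitely many values. Finally, for generic single-cluster neurons with exponentially bounded waveform tails, and noise whose characteristic function is nonzero almost everywhere, we construct signed soft spike assignments that are unbiased for standardized tuning curves and can be learned at the parametric rate.**

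spike sorting | identifiability | nonparametric mixtures | synchrony | tuning information

An extracellular electrode usually hears several neurons, and their waveforms often cannot be separated cleanly. Ventura (1) showed that the resulting errors do not average out, because each neuron's estimated tuning curve borrows from those of its neighbors. She also showed that the bias disappears when spikes are shared among neurons according to posterior probabilities that account for both waveform and stimulus. Related conclusions hold for correlations (2).

Those posterior probabilities have to be the true ones. The algorithm proposed for estimating them takes clusters to be Gaussian and neurons to be independent and memoryless (3). Real clusters can have heavy tails (4), waveforms change during bursts (5), and the dependence between neighboring neurons is often what the experiment is meant to measure. This leaves a basic question open. When clusters overlap, are single-neuron tuning curves determined by the recording, or by the model that was fitted to it?

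We show that they are determined by the recording, under the conditions summarized above. The information comes from joint spikes. Because voltages add, the cluster of joint spikes is tied to the single-spike clusters by convolution. This tie constrains how the voltage distribution can change with the stimulus, and the constraint reveals the tuning curves. No joint spike ever has to be recognized as one.

Our first contribution is an identification theorem with no parametric model for waveforms, noise, tuning, or dependence, together with the number of conditions it generically needs. Our second is an estimator for single-cluster neurons that attains the parametric rate under mild further conditions.

## 1. Background and Results

Cut the recording into windows whose positions do not depend on the voltage, short enough that each neuron contributes at most one spike. Let $A\in\mathbb R^d$ be the voltage samples in a window, or linear features of them. One feature is enough. We assume

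$$A=V_1+\dots+V_I+N, \qquad [1]$$

where $V_i$ is the contribution of neuron $i$ and $N$ is noise. Neuron $i$ is in a state $X_i\in\{0,\dots,s_i\}$, where $s_i\ge1$. In state $0$ it is silent and $V_i=0$. In state $s\ge1$, $V_i$ has a distribution $F_{is}$ with no mass at $0$, which includes the random position of the spike in the window. Usually $s_i=1$, and we then speak of a *single-cluster* neuron. Further states can describe, for example, attenuated spikes in a burst. The total number of clusters is $D=\sum_i s_i$.

Let $c$ be the covariate, whose values we call conditions. Given $X=(X_1,\dots,X_I)$ and $c$, the terms of Eq. 1 are independent. Neither the $F_{is}$ nor the distribution of $N$ depends on $c$, and $N$ does not depend on $X$. Untuned generators that are independent of the neurons are part of $N$.

The probabilities $\pi_x(c)=P(X=x\mid c)$, $x\in\mathcal X=\prod_i\{0,\dots,s_i\}$, form the *firing table*. The tuning curve of neuron $i$, in spikes per window, is $\lambda_i(c)=P(X_i\ne0\mid c)$. We assume $\lambda_i(c)<1/2$. A *model* is any choice of these ingredients, all of which are unknown. Identification uses only single windows, so it allows any dependence across time.

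### 1.1. Background.

***Mixtures with varying proportions.*** As in ref. 1, the distribution of $A$ is a mixture

$$f(\cdot\mid c)=\sum_{x\in\mathcal X}\pi_x(c)f_x . \qquad [2]$$

If the $f_x$ are unrestricted, variation in $c$ generally determines the proportions only up to linear recombination (6). That is exactly the borrowing between neurons that we wish to remove. Point identification is known under tail restrictions (7). It is also known when the components are jointly irreducible and the table has full column rank (8). For single-cluster neurons this would take $2^I$ conditions, and it excludes clusters with bounded likelihood ratios, such as translates of a $t$ distribution. Other approaches need conditionally independent measurements (9) or Markov dynamics (10). Variation across conditions is also used in independent component analysis to identify an injective mixing map (11), whereas the sum in Eq. 1 is not injective.

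***Earlier uses of tuning and additivity.*** Tuning models have been fitted directly to unsorted spike times (12). Additivity has been used to resolve overlapping spikes into templates (13, 14), and Li and Loh (15) counted neurons from trigonometric moments with nonparametric noise. Gassiat et al. (16) removed unknown noise by combining characteristic functions with Hadamard's factorization theorem, a device that we borrow for Lemma 3.1 and the supplement. To our knowledge, no earlier result identifies tuning when waveform distributions, noise, and dependence are all left unspecified.

***Two neurons.*** Write $e_\theta(a)=\exp(\sqrt{-1}\,\theta\cdot a)$. Let $\phi_{is}$ and $\eta$ be the characteristic functions of $F_{is}$ and $N$, and set $\phi_{i0}=1$. Then

$$L_\theta(c):=E[e_\theta(A)\mid c]=\eta(\theta)\sum_{x}\pi_x(c)\prod_i\phi_{ix_i}(\theta). \qquad [3]$$

Take two single-cluster neurons and four conditions, with an invertible table. The observable vector $L_\theta\in\mathbb C^4$ is a fixed linear image of $v=\eta\,(1,\phi_{11},\phi_{21},\phi_{11}\phi_{21})$, which obeys $v_{00}v_{11}=v_{10}v_{01}$. Thus all the $L_\theta$ lie on one quadric, whatever the waveforms and noise may be. This quadric contains exactly two planes through $0$ and $(1,1,1,1)$. They are $\operatorname{span}(1,\lambda_1)$ and $\operatorname{span}(1,\lambda_2)$. With more neurons and only $I+2$ conditions the table is far from invertible, and the task is to show that this structure survives.

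### 1.2. Results.

We use one condition on waveforms and one on tuning.

**Condition W.** No nonzero polynomial in the $D$ functions $\phi_{is}$, $s\ge1$, vanishes throughout a neighborhood of $\theta=0$.

**Condition T.** For every nonconstant function $u$ on $\mathcal X$ of the form $\sum_i u_i(x_i)$ or $\prod_i u_i(x_i)$, with complex-valued $u_i$, the mean $E[u(X)\mid c]$ varies with $c$.

Condition W does not limit how much clusters overlap. For single-cluster neurons, the part of T about sums says that $1,\lambda_1,\dots,\lambda_I$ are linearly independent. We call a distribution *sub-Gaussian* if $\exp(\epsilon|a|^2)$ is integrable for some $\epsilon>0$. Bounded waveforms and finite Gaussian mixtures qualify.

**Theorem 1.1.** *Let a model satisfy W and T. Let a second model, marked by primes, give the same distribution of $A$ in every condition. Assume either that it has the same $I,s_1,\dots,s_I$, or that it also satisfies W and T. Then $I'=I$, and the neurons can be labeled so that $s_i'=s_i$ and the following hold.*

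*(a) For each single-cluster neuron, $\lambda_i'(c)=a_i+b_i\lambda_i(c)$ with real constants $a_i$ and $b_i>0$. For two distinct such neurons, $\operatorname{Cov}'(X_i,X_j\mid c)=b_ib_j\operatorname{Cov}(X_i,X_j\mid c)$.*

*(b) If the waveforms in both models are sub-Gaussian, then $(V_1,\dots,V_I,N)$ has the same joint distribution in both, for every $c$. In particular, all tuning curves and all joint-spike probabilities agree.*

Part (a) needs no moments, and neither part restricts the noise distribution. When neurons have several states, part (b) recovers each neuron's own contribution, even though its overall waveform distribution then changes with the stimulus.

The next theorem says how demanding W and T are. Let $K$ be the number of conditions. "Almost every" refers to Lebesgue measure, taken on the marginal state probabilities in the case of independent neurons.

**Theorem 1.2.** *(a) Translate any $D$ distributions on $\mathbb R^d$ by vectors $\mu_1,\dots,\mu_D$. For almost every choice of these vectors, the translates satisfy W.*

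*(b) If $D+2\le K<\infty$, then T holds for almost every table, and for almost every table of independent neurons.*

*(c) Consider $I\ge2$ single-cluster neurons and $K=I+1$. There are Cauchy waveforms satisfying W, Cauchy noise, and a nonempty open set of tables with the following property. For each of these tables, another model with $I$ single-cluster neurons gives the same distributions of $A$, and one of its tuning curves is not an affine function of any true tuning curve.*

So, for $I\ge2$ single-cluster neurons with unrestricted waveform distributions, $I+2$ is exactly the number of conditions needed to guarantee generic identification of tuning shapes.

Some familiar tables violate T. Neighbors may have identical tuning, and three cosine tuning curves on a circle are linearly dependent together with the constant. For independent neurons this does no harm.

**Theorem 1.3.** *Consider models whose neurons are single-cluster, independent given $c$, and have sub-Gaussian waveforms. Suppose that one such model has $I$ neurons and satisfies W, and that each of its tuning curves takes infinitely many values. Then any such model with at most $I$ neurons that gives the same distributions of $A$ has, up to labels, the same neurons, tuning curves, waveform distributions, and noise distribution.*

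We now turn to estimation for single-cluster neurons. The $K$ conditions may be bins of a continuous covariate, since pooling conditions preserves the model. Let $\bar\lambda_i$ and $\sigma_i$ be the mean and standard deviation of $\lambda_i$ over the $K$ conditions, and put $Z_i=(X_i-\bar\lambda_i)/\sigma_i$.

Choose frequencies $\theta_1,\dots,\theta_m$, and let $\hat L_k(c)$ be the sample mean of $e_{\theta_k}(A)$ in condition $c$. Minimize

$$\sum_{k,c}\Big|\hat L_k(c)-\sum_x\pi_x(c)v_k(x)\Big|^2,\qquad v_k(x)=\eta_k\prod_i y_{ik}^{x_i}, \qquad [4]$$

over tables with all $\lambda_i(c)\le1/2$ and complex numbers with $|\eta_k|,|y_{ik}|\le1$. Compute $\hat Z_i$, as a function on $\mathcal X$, from the fitted table. Let $\hat\beta_i$ be the minimum-norm solution of $\sum_k\hat\beta_{ik}\hat v_k=\hat Z_i$, and set $\hat\beta_i=0$ if this is undefined. A window with measurement $a$ gives neuron $i$ the weight

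$$\hat w_i(a)=\operatorname{Re}\sum_k\hat\beta_{ik}e_{\theta_k}(a). \qquad [5]$$

These weights can be negative. Signed weights are a standard way to unmix known distributions (17). Here they are learned with the distributions unknown.

**Theorem 1.4.** *Consider $I$ single-cluster neurons and $I+2\le K<\infty$. Assume W, that each waveform has a finite exponential moment, and that $\eta\ne0$ almost everywhere. Observe $n$ windows per condition, and assume that sample means of bounded functions have error $O_P(n^{-1/2})$. Let $m>K2^I$. For almost every table, and for almost every table of independent neurons, the following holds for almost every choice of frequencies.*

*(a) There are bounded functions $w_i$ such that, up to labels,*

$$E[w_i(A)\mid X,c]=Z_i,\qquad \sup_a|\hat w_i(a)-w_i(a)|=O_P(n^{-1/2}).$$

*(b) If it is also observed which windows contain no spike, then $w_i$ and $\hat w_i$ can be shifted and rescaled, the latter using only the data, so that (a) holds with $X_i$ in place of $Z_i$.*

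A peristimulus time histogram of $w_i(A)$ is therefore unbiased for the standardized rate, or in case (b) for the rate itself. Replacing $w_i$ by $\hat w_i$ changes it by $O_P(n^{-1/2})$, uniformly over bins. The extra observation in (b) corresponds to the assumption in ref. 1 that every spike is detected.

## 2. Discussion

Ref. 1 established that tuning carries information about spike identity. Our results show that, when voltages add, this information can generically replace the waveform model. The independence and Poisson assumptions of the original algorithm can be dropped as well.

Joint spikes are essential to this. Take two single-cluster neurons with $F_{21}=(1-\epsilon)H+\epsilon F_{11}$ for some distribution $H$. Whenever neuron 2 draws a spike from the component $F_{11}$, give that spike to neuron 1 if it is silent, and delete it otherwise. At low rates this produces a valid model with waveforms $F_{11}$ and $H$, and with $\lambda_1'=\lambda_1+\epsilon\pi_{01}$. The two recordings differ only in windows where both neurons fired. No method can reliably distinguish these models from a recording that is unlikely to contain a joint spike.

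The results have limits. Windows must not be aligned on detected peaks, since that destroys additivity. Dependence is unrestricted at the resolution of a window, but the positions of two spikes within a window are taken to be independent. Condition T requires all $I$ neurons to fire together with positive probability, and the constant in Theorem 1.4 may be large when joint spikes are rare. That theorem is pointwise in the model, covers only single-cluster neurons, and concerns the global minimum of a nonconvex criterion. We have not tested it on data. Finally, Theorem 1.2(c) uses heavy tails, and we do not know whether $I+1$ conditions can generically suffice for sub-Gaussian waveforms.

The assumption that all noise is untuned can be relaxed. For bounded waveforms and strictly positive tables, the supplement allows stimulus-dependent Gaussian and Poisson background activity.

## 3. Methods

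Let $\mathcal U$ be the space of complex functions on $\mathcal X$. Define $\Pi u$ to be the function $c\mapsto E[u(X)\mid c]$. Even with infinitely many conditions, $\Pi$ and $\Pi'$ take values in a common finite-dimensional space. Brackets denote points of projective space.

The nonzero products $\prod_i u_i(x_i)$ span $\mathcal U$. Their classes form the Segre variety $S\cong\prod_i\mathbb P^{s_i}$, which is smooth, irreducible, and of dimension $D$. Let $\mathcal T_u$ be the tangent space at $u$ to the cone of products. In particular, $\mathcal T_1$ is the space of sums $\sum_i u_i(x_i)$.

Put $u_{i\theta}(s)=\phi_{is}(\theta)$ and $u_\theta=\prod_i u_{i\theta}$. Eq. 3 reads $L_\theta=\eta(\theta)\Pi u_\theta$. Condition W says that the points $[u_\theta]$, with $\theta$ in any neighborhood of $0$, are Zariski dense in $S$.

Besides elementary dimension theory, we use four standard facts (18–20).

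**G1.** If $\Pi$ vanishes nowhere on $S$, then $q[u]=[\Pi u]$ is a finite morphism onto a projective variety $Y$, and $\deg S=\deg q\cdot\deg Y$. Here $\deg q$ is the number of preimages of a general point.

**G2.** The intersection of $S$ with a linear subspace has at most $\deg S$ irreducible components. This is Bézout's inequality.

**G3.** A finite morphism of degree one from a smooth variety onto $Y$ is the normalization of $Y$. Any two normalizations differ by an isomorphism.

**G4.** An isomorphism between products of projective spaces permutes the factors and acts projectively on each. Every holomorphic vector field on such a product is induced by a sum of linear maps, each acting on one factor.

**Lemma 3.1.** *Let $\psi,\psi'$ be characteristic functions of sub-Gaussian distributions, each with mass greater than $1/2$ at $0$. Suppose that, near $0$, $\psi'=\kappa\psi$ and both $\kappa$ and $1/\kappa$ are linear combinations of sub-Gaussian characteristic functions. Then $\kappa=1$ and $\psi'=\psi$.*

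**Proof:** The two linear combinations extend to entire functions of order at most 2. They are bounded on $\mathbb R^d$, and their product is 1. Fix $v\in\mathbb R^d$. Hadamard's theorem gives $\kappa(tv)=\exp(\alpha t^2+\sqrt{-1}\,\beta t)$. The constants are real because $\kappa(-\theta)=\overline{\kappa(\theta)}$ for small real $\theta$. Boundedness of $\kappa$ and $1/\kappa$ forces $\alpha=0$. Along $v$, the two distributions are therefore translates by $\beta$. A distribution cannot have two atoms of mass greater than $1/2$, so $\beta=0$. Q.E.D.

**Proof of Theorem 1.1:**

*Step 1: $q$ is a normalization.* By T, a nonzero product $u$ has constant $\Pi u$ only if $u$ is constant. So $\Pi$ vanishes nowhere on $S$, and $q^{-1}([1])=\{[1]\}$. The part of T about sums says that the derivative of $q$ at $[1]$ is injective. Hence $q$ is injective on a Euclidean open neighborhood $O$ of $[1]$.

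The compact set $q(S\setminus O)$ misses $[1]$. Every point sufficiently near $[1]$ is therefore alone in its fiber, so $\deg q=1$. By G1 and G3, $q$ is the normalization of $Y=q(S)$, and $\deg Y=\deg S$.

*Step 2: $q'$ normalizes the same variety.* Define $q'[u]=[\Pi'u]$ off the set $S_0=\{[u]\in S':\Pi'u=0\}$. Let $Y'$ be the closure of its image, which is irreducible. Since $\eta$ and $\eta'$ do not vanish near $0$,

$$q[u_\theta]=q'[u'_\theta]\quad\text{for small }\theta. \qquad [6]$$

By W, $Y\subset Y'$. If the second model satisfies W and T, symmetry gives $Y=Y'$, and Step 1 applies to $q'$.

Otherwise $S'=S$. Then $\dim Y'\le D=\dim Y$, so again $Y'=Y$, and $q'$ is generically finite. A general linear subspace $\Lambda$ of codimension $D$ meets $Y$ in $\deg S$ points, each with $\deg q'$ preimages under $q'$. Consider the linear section of $S$ on which $\Pi'u$ lies in the cone over $\Lambda$. It is the disjoint union of $S_0$ and these $\deg q'\cdot\deg S$ points. By G2, $\deg q'=1$ and $S_0$ is empty. By G1 and G3, $q'$ is a normalization of $Y$.

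*Step 3: the models differ one neuron at a time.* By G3, $q=q'\circ\tau$ for an isomorphism $\tau:S\to S'$. Since $q'[1]=[1]$, Step 1 gives $\tau[1]=[1]$. By G4, $I'=I$ and, after relabeling, $s_i'=s_i$. Moreover, $\tau$ is induced by $M=M_1\otimes\dots\otimes M_I$, where $M_i$ is an invertible linear map on functions of $x_i$, scaled so that $M_i1=1$.

On products, $\Pi'Mu$ is a scalar multiple of $\Pi u$. The scalar is a holomorphic function on $S$, hence constant, and it equals 1 at $[1]$. Since products span $\mathcal U$,

$$\Pi=\Pi'M. \qquad [7]$$

Eq. 6 now reads $q[u_\theta]=q[M^{-1}u'_\theta]$. For small $\theta$ both arguments lie in $O$, so they coincide. Hence there are nonzero scalars $\kappa_i(\theta)$ with

$$u'_{i\theta}=\kappa_i(\theta)M_iu_{i\theta}. \qquad [8]$$

Let $\psi_{ic}$ be the characteristic function of $V_i$ given $c$. Taking means in Eq. 8 and using Eq. 7 gives $\psi'_{ic}=\kappa_i\psi_{ic}$ near $0$.

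*Step 4: part (a).* Let $s_i=1$, and write $M_i^{-1}x_i=a_i+b_ix_i$, where $b_i\ne0$. Eq. 7 gives the stated relations for rates and covariances. The constants are real because $\lambda_i$ and $\lambda_i'$ are real and, by T, $\lambda_i$ is nonconstant.

By W, choose a small $\theta$ with $g=\phi_{i1}(\theta)-1\ne0$, and put $g'=\phi'_{i1}(\theta)-1$. Eq. 8 says that $1+a_ig'=\kappa_i$ and $b_ig'=\kappa_ig$. Therefore $g'\ne0$ and

$$1/g'+\lambda_i'(c)=b_i\,[\,1/g+\lambda_i(c)\,]. \qquad [9]$$

The bound $|1+g|\le1$ implies $\operatorname{Re}(1/g)\le-1/2$, and likewise for $g'$. The bracket thus has negative real part, and the left side has nonpositive real part. So $b_i>0$. This argument needs only $\lambda_i'\le1/2$.

*Step 5: part (b).* Evaluating at state $0$, Eq. 8 gives

$$\kappa_i=(M_i^{-1}u'_{i\theta})(0),\qquad 1/\kappa_i=(M_iu_{i\theta})(0).$$

Lemma 3.1 yields $\kappa_i=1$. By analyticity, $u'_{i\theta}=M_iu_{i\theta}$ for all $\theta$. The joint characteristic function of $(V_1,\dots,V_I)$ at $(\theta_1,\dots,\theta_I)$ is $\Pi\prod_iu_{i\theta_i}$, and by Eq. 7 it is the same in both models. Finally, Eq. 3 gives $\eta=\eta'$ off the zero set of a nonzero analytic function, and hence everywhere by continuity. Q.E.D.

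**Proof of Theorem 1.2:**

*(a)* Consider the ring of germs at $0$ of complex functions of $\theta$. The nonzero linear combinations of the exponentials $e_\mu(\theta)$ form a multiplicative set that excludes $0$. Choose a prime ideal disjoint from this set, and let $\mathbb F$ be the fraction field of the quotient. In $\mathbb F$, exponentials with rationally independent $\mu$ are algebraically independent. The $D$ given characteristic functions $\gamma_j$ are invertible germs, so they are nonzero in $\mathbb F$.

Suppose $\mu_1,\dots,\mu_{j-1}$ have been chosen. Let $\mathbb F_j$ be generated over $\mathbb C$ by their exponentials and all the $\gamma$'s. It has finite transcendence degree. The $\mu$ for which $e_\mu$ is algebraic over $\mathbb F_j$ therefore lie in a finite-dimensional rational vector space, which is countable. For any other $\mu_j$, the translate $e_{\mu_j}\gamma_j$ is transcendental over $\mathbb F_j$, which contains the earlier translates. Continuing in this way gives W.

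The set where W fails is a countable union of closed sets, indexed by the degree of the relation and the radius of the neighborhood. Fubini's theorem shows that it is null.

*(b)* Let $Q\subset\mathbb P(\mathcal U/\mathbb C1)$ consist of the classes of nonconstant sums and products. It is the image of the blow-up of $S$ at $[1]$ under projection from $[1]$, with the exceptional divisor supplying the sums. So $Q$ is a projective variety of dimension at most $D$. Condition T says that the $K-1$ linear forms $\Pi u(c)-\Pi u(c_1)$ have no common zero on $Q$.

Fix the first row of the table and choose the others in turn. The mean of a nonconstant $u$ is a nonconstant polynomial in the row. This holds both for general rows and for product rows, because both families contain the point masses. Pick one point on each irreducible component of the current common zero set. Almost every next row gives a form that is nonzero at all these points, so the dimension drops. After $D+1$ steps the zero set is empty. The bad tables form a closed set, so Fubini's theorem applies.

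*(c)* Take $d=1$, and let $k$ be the standard Cauchy density. It satisfies $k*k\le2k$. Hence the real measures $\alpha\delta_0+h(a)\,da$ with finite norm $|\alpha|+2\operatorname{ess\,sup}|h|/k$ form a commutative Banach algebra $\mathcal A$ under convolution. Let the noise have density $k$, and let the $F_{i1}$ be translates of $k$ that satisfy W. Their densities are bounded above and below by positive multiples of $k$.

Put $G_i=F_{i1}-\delta_0$ and $P_c(y)=E[\prod_i(1+X_iy_i)\mid c]$. The distribution of $A$ is $k*P_c(G)$. Let $\Delta(y)$ be the determinant of the square matrix with rows $(P_c,\partial_1P_c,\dots,\partial_IP_c)$. We take the open set of strictly positive tables, with rates below $1/2$, for which $\Delta(G)$ is invertible in $\mathcal A$.

This set is nonempty. Start from a positive table with $1,\lambda_1,\dots,\lambda_I$ linearly independent, so that $\Delta(0)\ne0$. Retain each spike independently with probability $\epsilon$. This replaces $\Delta(G)$ by $\epsilon^I\Delta(\epsilon G)$, which is invertible for small $\epsilon>0$.

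Fix a table in the set. Let $\tilde P_c$ come from any sufficiently close table, with rates $\tilde\lambda_i$. The implicit function theorem in $\mathcal A^{I+1}$ gives $(R,\tilde G)$ close to $(\delta_0,G)$ such that

$$R*\tilde P_c(\tilde G)=P_c(G)\quad\text{for all }c. \qquad [10]$$

Total mass is an algebra homomorphism. So the masses of $(R,\tilde G)$ solve the scalar system $r\tilde P_c(y)=1$ near $(1,0)$. The same homomorphism shows that $\Delta(0)\ne0$, so this system has a unique solution there, namely $(1,0)$.

It follows that $\tilde G_i=\alpha_i(F'_{i1}-\delta_0)$, where $\alpha_i$ is near 1 and $F'_{i1}$ has a positive probability density. Also, $k*R$ is a positive probability density, which we take as the new noise. The polynomials $\tilde P_c(\alpha_1y_1,\dots,\alpha_Iy_I)$ define a valid table, since the original table was strictly positive. By Eq. 10, this model gives the same distributions of $A$, and its rates are $\alpha_i\tilde\lambda_i$. Because $K\ge3$, we can choose $\tilde\lambda_1$ outside all the planes $\operatorname{span}(1,\lambda_j)$. Q.E.D.

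**Proof of Theorem 1.3:** Put $g_i=\phi_{i1}-1$, $h_j=\phi'_{j1}-1$, and $\rho=\eta'/\eta$. On a small ball around $0$, for every $c$,

$$\prod_i[1+\lambda_i(c)g_i]=\rho\prod_j[1+\lambda'_j(c)h_j]. \qquad [11]$$

All these functions are analytic on the ball, and the $g_i$ and $h_j$ are nonconstant. Let $U$ be the Zariski closure of the image of the ball under $(g,h,\rho,1/\rho)$. It is an irreducible affine variety, on which Eq. 11 holds and $\rho$ never vanishes.

Fix $i$. On $U$, the function $g_i$ takes all but finitely many complex values. For infinitely many values of $\lambda_i(c)$, the set $\{g_i=-1/\lambda_i(c)\}$ is therefore a nonempty hypersurface. By Eq. 11, some $h_j$ is constant on each of its irreducible components. So, for one fixed $j$, both $g_i$ and $h_j$ are constant on each of infinitely many irreducible hypersurfaces.

Suppose $g_i$ and $h_j$ were algebraically independent. Then $(g_i,h_j)$ would be a submersion on a dense Zariski open set, where its level sets have codimension two. All our hypersurfaces would miss that set, but only finitely many hypersurfaces can. Thus $g_i$ and $h_j$ are each algebraic over the field generated by the other. By W, different $i$ give different $j$. Hence $I'=I$, and we may take $j=i$.

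For any two conditions $c,c^*$, put

$$r_i=\frac{\psi_{ic}\,\psi'_{ic^*}}{\psi'_{ic}\,\psi_{ic^*}},\qquad \psi_{ic}=1+\lambda_i(c)g_i,\quad \psi'_{ic}=1+\lambda'_i(c)h_i .$$

Each $r_i$ is algebraic over $\mathbb C(g_i)$. Eq. 11 gives $\prod_ir_i=1$, so $r_i$ is also algebraic over $\mathbb C(g_k:k\ne i)$. By W it is constant, and its value at $0$ is 1. Therefore $\psi'_{ic}=\kappa_i\psi_{ic}$, with $\kappa_i$ independent of $c$.

Write this identity for two conditions with different $\lambda_i$. Subtraction shows that their $\lambda_i'$ differ too. Elimination then gives $\kappa_i\in\operatorname{span}(1,h_i)$ and $1/\kappa_i\in\operatorname{span}(1,g_i)$. By Lemma 3.1, $V_i$ has the same distribution in both models for every $c$. This determines $\lambda_i$ and $F_{i1}$, and the noise follows as in Step 5. Q.E.D.

**Proof of Theorem 1.4:**

*Step 1: the tables.* Let $S^\circ$ be the set of $[u]\in S$ at which $\Pi$ is injective on $\mathcal T_u$, so that $q$ is an immersion. Let $u_*=\prod_i(1-x_i)$ be the indicator of silence. We require that

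(i) T holds;

(ii) $S\setminus S^\circ$ has codimension at least two; and

(iii) $[u_*]$ lies in $S^\circ$ and is alone in its fiber.

Theorem 1.2(b) gives (i). For the others, let $\mathcal R$ be either the space of all complex rows or the cone of complex product rows. It is irreducible and spans the dual of $\mathcal U$. Properties (ii) and (iii) are unaffected by rescaling rows, and rescaled tables are Zariski dense in $\mathcal R^K$. It therefore suffices to prove them on a dense Zariski open subset of $\mathcal R^K$.

Fix $u$. If $\Pi$ is not injective on the $(I+1)$-dimensional space $\mathcal T_u$, then at least $K-I\ge2$ of its rows, restricted to $\mathcal T_u$, lie in the span of the preceding rows. These spans are proper, so each such row obeys a proper algebraic condition. The bad pairs $([u],\Pi)$ thus have codimension at least two, which proves (ii) for general $\Pi$.

For (iii), consider the matrices that vanish nowhere on $S$ and have the property in (iii) at $[1]$. They form a constructible set. By (i) and Step 1 of the proof of Theorem 1.1, it is dense, so it contains a dense open set. The group $GL_2(\mathbb C)^I$ preserves $\mathcal R^K$ and moves $[1]$ to $[u_*]$. This proves (iii).

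*Step 2: the frequencies.* The true value of $v_k$ is $\eta(\theta_k)u_{\theta_k}$. By W and analyticity, $([v_1],\dots,[v_m])$ avoids any given proper subvariety of $S^m$ for almost every choice of frequencies. We may therefore assume that the $v_k$ are nonzero and span $\mathcal U$, that each $[v_k]$ lies in $S^\circ$ and is alone in its fiber, and that $\phi_{i1}(\theta_1)\ne1$ for all $i$.

For a complex $K\times2^I$ matrix $P$, define

$$\begin{aligned}E_1(P)&=\{[u]\in S:\Pi u=Pu'\text{ for some product }u'\},\\ E_2(P)&=\{[u]\in S^\circ:Pu\in\Pi\mathcal T_u\}.\end{aligned}$$

These are constructible families. For $j=1,2$, consider the tuples $(P,[u_1],\dots,[u_m])$ in which $E_j(P)$ is not Zariski dense but contains every $[u_k]$. They form a set of dimension at most $K2^I+m(I-1)<mI$. Its projection to $S^m$ lies in a proper subvariety. We may thus also assume that $E_j(P)$ is dense whenever it contains all the $[v_k]$.

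*Step 3: consistency.* Express the table and the $v_k$ in the basis $Z^B=\prod_{i\in B}Z_i$, $B\subset\{1,\dots,I\}$, and call the resulting parameter $\xi$. The table becomes $t_B(c)=E(Z^B\mid c)$, subject to

$$t_\emptyset=1,\qquad \sum_ct_{\{i\}}(c)=0,\qquad \sum_ct_{\{i\}}(c)^2=K. \qquad [12]$$

Together with the requirement that each $v_k$ be a nonzero product, these constraints define a smooth manifold. The fitted values $(\Pi v_k)_k$ are a smooth function $L(\xi)$ on it.

Let $(\Pi',v'_k)$ be a feasible point of Eq. 4 that fits the population values exactly. Then $E_1(\Pi')$ is dense, so $Y\subset Y'$. Steps 2 and 3 of the proof of Theorem 1.1 give $\Pi=\Pi'M$ after relabeling. Since $[v_k]$ is alone in its fiber, $v'_k=Mv_k$. The argument of Eq. 9, applied to $v_1$, gives $b_i>0$. Hence $MZ^B=Z'^B$ for every $B$, which means that $\xi'=\xi$.

The feasible set is compact, and standardization is continuous near every exact fit. Therefore $\hat\xi\to\xi$, up to labels, as $\hat L\to L(\xi)$.

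*Step 4: the derivative of $L$ is injective.* Let $(\dot\Pi,\dot v_k)$ be a tangent vector at $\xi$ with $\dot\Pi v_k+\Pi\dot v_k=0$ for all $k$. Then $E_2(\dot\Pi)$ is dense. It is also closed in $S^\circ$, so it equals $S^\circ$. For $[u]\in S^\circ$, there is thus a unique $\zeta(u)\in\mathcal T_u$ with $\dot\Pi u=\Pi\zeta(u)$.

This defines a holomorphic vector field on $S^\circ$. By (ii) and Hartogs' theorem it extends to $S$. By G4 it is induced by some $\dot M=\sum_i\dot M_i$, where $\dot M_i$ acts on the $i$th factor. The difference $\zeta(u)-\dot Mu$ is a scalar multiple of $u$. The scalar also extends to $S$, so it is constant and can be absorbed into $\dot M_1$. Hence $\dot\Pi=\Pi\dot M$.

By Eq. 12, $\dot\Pi1=0$. Condition T then shows that the sum $\sum_i\dot M_i1$ is zero. Its terms are therefore constants adding to zero, and by subtracting multiples of the identity we may assume that $\dot M_i1=0$. Write $\dot M_iZ_i=\alpha+\beta Z_i$, so that $\dot t_{\{i\}}=\alpha+\beta t_{\{i\}}$. Differentiating the last two constraints in Eq. 12 gives $\alpha=\beta=0$. Thus $\dot\Pi=0$, and then $\dot v_k=0$ because $[v_k]\in S^\circ$.

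*Step 5: the weights.* By Steps 3 and 4, with probability tending to one,

$$|\hat\xi-\xi|\le C|L(\hat\xi)-L(\xi)|\le2C|\hat L-L(\xi)|=O_P(n^{-1/2}).$$

The second inequality holds because the true parameter is feasible in Eq. 4. Since the $v_k$ span $\mathcal U$, the minimum-norm solution of $\sum_k\beta_{ik}v_k=Z_i$ is a smooth function of $\xi$ near the truth. Set $w_i=\operatorname{Re}\sum_k\beta_{ik}e_{\theta_k}$. The identities $E[e_{\theta_k}(A)\mid X,c]=v_k(X)$ and $|e_{\theta_k}|=1$ prove (a).

For (b), let $z_i^0<z_i^1$ be the two values of $Z_i$. Averaging $\hat w_i$ over silent windows estimates $z_i^0$ at rate $n^{-1/2}$. In the standardized basis, $u_*$ is proportional to $\prod_i(z_i^1-Z_i)$, and $\Pi u_*$ is the vector of probabilities of silence. Choose the point of $S$ whose image under the fitted map $\hat q$ is projectively closest to the observed frequencies of silence. The map $\hat q$ is uniformly within $O_P(n^{-1/2})$ of $q$. By (iii) and compactness, the chosen point is within $O_P(n^{-1/2})$ of $[u_*]$, which estimates $z_i^1$ at the same rate. The required weight is $(w_i-z_i^0)/(z_i^1-z_i^0)$. Q.E.D.

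## Supplement

### S1 Additional theorem

Evoked field potentials and the activity of distant neurons vary with the stimulus. To allow for them, add to Eq. 1 a background term that is independent of all other variables given $c$. Its distribution may depend on $c$ in any way, provided that it is infinitely divisible and has all exponential moments. Examples are Gaussian noise with tuned mean and covariance, and Poisson streams of bounded waveforms with tuned rates and shapes.

**Theorem S1.1.** *Let both models in Theorem 1.1 include such a background, and let both have bounded waveforms and strictly positive tables. Then, up to labels, $(V_1,\dots,V_I)$ has the same distribution in both, for every $c$.*

**Proof:** Let $\chi_c$ be the characteristic function of the background. The Lévy–Khintchine formula extends to $\mathbb C^d$ under our moment assumption (21), so $\chi_c$ is entire and has no zeros. Put $\ell_c(\theta)=\Pi u_\theta(c)$. For any two conditions, canceling $\eta$ and $\eta'$ near $0$ gives

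$$\chi_c\chi'_{c^*}\,\ell_c\ell'_{c^*}=\chi'_c\chi_{c^*}\,\ell'_c\ell_{c^*},$$

and this identity extends to $\mathbb C^d$.

Restrict to a line $\theta=tv$, with $v$ real and $t$ complex. The functions $\ell_c\ell'_{c^*}$ and $\ell'_c\ell_{c^*}$ are entire of exponential type, have the same zeros with multiplicity, and equal 1 at $0$. By Hadamard's theorem, their ratio is $e^{\gamma t}$.

For imaginary $t$, $\ell_c$ and $\ell_{c^*}$ are combinations of the same positive numbers with fixed positive coefficients. The same is true of the primed pair. The ratio is therefore positive and bounded on the whole imaginary axis, which forces $\gamma=0$. This proves Eq. 6. The proof of Theorem 1.1 uses nothing else about the data to determine the distribution of $(V_1,\dots,V_I)$. Q.E.D.
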